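\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\LEQ}{\mathsf{LEQ}}
\newcommand{\EX}{\mathsf{EX}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{When is One Ball Enough for Robust Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gourdeau, Kanade, Kwiatkowska and Worrell (2022) showed that local equivalence
queries make halfspaces in $\R^n$ robustly learnable, under every distribution,
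against an adversary of bounded precision. Their proof rests on quantifier
elimination over the reals, a VC bound for semi-algebraic classes and double
sampling. We give a short proof that uses none of these. If the target hyperplane
passes well inside the perturbation ball of some sample point, queries at that one
point locate the whole hyperplane. If it does not, the ordinary support vector
machine is already robust. The only tools are Helly's theorem and the volume
estimate of the ellipsoid method. The argument also lowers the sample size from
cubic to linear in $n$, and the number of queries to one per example plus a term
logarithmic in the precision.
\end{abstract}

\section{Introduction}

A hypothesis is robust in the \emph{exact-in-the-ball} sense if, with high
probability, it agrees with the target throughout a ball of radius $\rho$ around a
random point. Random examples alone cannot guarantee this under all distributions
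\citep{gkkw19}. For this reason \citet{gkkw22} introduced the \emph{local
equivalence query} ($\LEQ$), with which the learner asks for a counterexample to its
hypothesis near a sample point.

Their positive results culminate in a theorem on halfspaces in $\R^n$. Suppose that
all perturbed points have norm at most $B$, and that a counterexample counts only if
the error persists on a ball of radius $\tau$. Then $m=O((n^3+\log(1/\delta))/\epsilon)$
examples and $mB^2/\tau^2$ queries suffice. This is their Theorem~23 (all numbers
refer to the revised arXiv version), and it is the theorem that we reprove.

\subsection{Our Contributions}

\paragraph*{A Proof without the VC Dimension.}
The original proof controls the robust losses of all pairs of halfspaces at once. It
writes the loss as a first-order formula, removes the quantifier by the theorem of
\citet{renegar}, and bounds the VC dimension by the theorem of \citet{gj}. A
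double-sampling argument then gives generalization, and the Perceptron finds a
consistent hypothesis. The source of the difficulty is the case in which the target
boundary crosses the perturbation ball. We observe that this case needs no
statistics, because one such ball reveals the target. What remains is a margin
problem on the centres of the balls, which Helly's theorem and a union bound settle.

\paragraph*{Smaller Sample and Query Bounds.}
We obtain $m=O((n+\log(1/\delta))/\epsilon)$ examples and $m+O(n^2\log(2B/\tau))$
queries, with absolute constants. Every query is a halfspace, as is the output. No
factor $\log(1/\epsilon)$ arises. Such a factor is present in the generalization
lemma behind the original proof (Lemma~5 there), though not in the statement of the
theorem; we prove the bound as stated.

\paragraph*{Two Companion Results.}
The proof of the theorem is contained in Section~\ref{sec:main}. Independently of it,
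Section~\ref{sec:other} gives brief proofs of the VC bound and of the
membership-query lower bound from the same paper.

\subsection{Related Work}

\paragraph*{Robust Learning with Queries.}
We know of no proof of the halfspace theorem other than the original; the thesis of
\citet{thesis} retains the cubic VC bound. For the constant-in-the-ball risk,
\citet{mhs21} turn an online learner into a robust one by stable compression. Their
sample size is linear in the mistake bound, and so here it would grow with $B/\tau$.
Robust learning with tolerance \citep{apu} is a related relaxation of that risk.

\paragraph*{Cutting Planes and Model Extraction.}
\citet{mt94} used the ellipsoid method to learn halfspaces from counterexamples.
\citet{mgds20} used it to minimize the constant-in-the-ball loss, and they also
exploit the relation between that loss and margins. \citet{lm05} showed that
membership queries can extract a linear classifier, starting from one example of each
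label. Lemma~\ref{lem:split} is in the same spirit, although our counterexamples are
chosen adversarially and always stay away from the boundary.

\paragraph*{Generalization for Convex Programs.}
The use of Helly's theorem to bound the number of constraints that determine an
optimum is standard; see \citet{cc05}. Generalization bounds without the factor
$\log(1/\epsilon)$ are due to \citet{cg08} for random convex programs and to
\citet{bhmz} for the support vector machine. Our union bound over blocks of the
sample is the argument of \citet{bhmz}. What is new here is the case distinction,
together with Lemmas~\ref{lem:shift} and~\ref{lem:split}.

\section{Problem Set-Up}
\label{sec:setup}

Write $\ball_r(x)$ for the closed Euclidean ball of radius $r$ about $x\in\R^n$, and
put $d=n+1$. We identify an affine function $g(z)=b\cdot z+b_0$ with the vector
$(b,b_0)\in\R^d$, and call $b$ its \emph{slope}. A \emph{halfspace} is a classifier
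$\sgn g$ with values $\pm1$, where $\sgn 0=+1$.

The parameters $B$, $\rho$ and $\tau>0$ are given. The distribution $D$ is arbitrary
on $\ball_{B-\rho}(0)$, so that all perturbed points lie in $\ball_B(0)$. The target
is $c=\sgn f$, where $f(z)=a\cdot z+a_0$. Since only its values on $\ball_B(0)$
matter, we may take $\norm a=1$. The oracle $\EX$ returns $(x,c(x))$ with $x\sim D$.

\begin{definition}[Counterexamples of Precision $\tau$]
\label{def:cex}
A point $z$ is a \emph{counterexample to $h$ at $x$} if
$\ball_\tau(z)\subseteq\ball_\rho(x)$, and $c$ and $h$ take opposite constant values
on $\ball_\tau(z)$. The \emph{robust risk} of $h$ is the probability that $h$ has a
counterexample at $x\sim D$. Given $h$ and a sample point $x$, the $\rho$-$\LEQ$
oracle returns a counterexample to $h$ at $x$, or reports that there is none.
\end{definition}

This is the adversary of \citet[Definition~15]{gkkw22}. As in their proof, the
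precision bound governs both the oracle and the risk. The oracle may choose among
counterexamples adversarially and adaptively. A \emph{robust learner} is one that, for
all $c$, $D$ and $\epsilon,\delta\in(0,1)$, outputs a hypothesis of robust risk at
most $\epsilon$ with probability at least $1-\delta$. If $\tau>\rho$, every hypothesis
has risk zero, so we assume $\tau\le\rho\le B$.

\section{Distribution-Free Robust Learning of Halfspaces}
\label{sec:main}

We state the theorem and the algorithm first. Sections~\ref{sec:split}
and~\ref{sec:unsplit} treat the two branches of the algorithm deterministically, and
Section~\ref{sec:bounds} supplies the one probabilistic step.

\begin{theorem}
\label{thm:main}
Halfspaces in $\R^n$ are distribution-free robustly learnable against an adversary of
budget $\rho$ and precision $\tau$ with
\[
m=O\Big(\frac{n+\log(1/\delta)}{\epsilon}\Big)\ \text{ calls to }\EX
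\qquad\text{and}\qquad
m+O\Big(n^2\log\frac{2B}{\tau}\Big)\ \text{ calls to }\rho\text{-}\LEQ .
\]
The queries and the output are halfspaces.
\end{theorem}

Since $B/\tau\ge1$, the number of queries is at most $(m+O(n^2))B^2/\tau^2$.
Theorem~\ref{thm:main} therefore implies Theorem~23 of \citet{gkkw22}, uniformly in
all the parameters.

We will use repeatedly that an affine function $g$ of slope $b$ maps $\ball_r(z)$ onto
the interval $[g(z)-r\norm b,\ g(z)+r\norm b]$. In particular, the centres of the
$\tau$-balls inside $\ball_\rho(x)$ on which $c$ is constant form the set
\[
Z(x)=\{z\in\ball_{\rho-\tau}(x) : f(z)\ge\tau\ \text{ or }\ f(z)<-\tau\}.
\]
The counterexamples to $h$ at $x$ are those $z\in Z(x)$ for which $h=-c(z)$ on all of
$\ball_\tau(z)$.

Call $x$ \emph{split} if $Z(x)$ contains a point with label $-c(x)$. One query, with
the constant hypothesis $c(x)$, decides whether a sample point is split. Put
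$\mu=\rho-2\tau$. On $\ball_{\rho-\tau}(x)$ the function $f$ ranges over
$[f(x)-\mu-\tau,\ f(x)+\mu+\tau]$, so
\begin{equation}
\label{eq:split}
x\text{ is split}\iff -\mu\le f(x)<\mu .
\end{equation}

\begin{algorithm}[h]
\caption{Robust Learner for Halfspaces}
\label{alg}
\begin{algorithmic}
\State Draw a sample $S$ of $m$ examples
\State Query the constant hypothesis $c(x)$ at each $x\in S$
\If{some $x\in S$ is split}
  \State \Return the halfspace that Lemma~\ref{lem:split} finds by querying at $x$
\Else
  \State \Return $\sgn g_S$, where $g_S$ is the support vector machine of $S$
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{One Split Point Determines the Target}
\label{sec:split}

The oracle overlooks errors close to the boundary of the hypothesis. The learner can
compensate by moving that boundary.

\begin{lemma}
\label{lem:shift}
Let $x$ be a sample point and $g$ an affine function. Two halfspace queries either
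certify that $c(z)g(z)\ge\tau$ for all $z\in Z(x)$, or produce a point $z\in Z(x)$,
with its label, such that $c(z)g(z)\le\tau$.
\end{lemma}

\begin{proof}
Let $t=\tau+\tau\norm b$, where $b$ is the slope of $g$. Query $h_y=\sgn(g-yt)$ at $x$
for $y=\pm1$. If some $z\in Z(x)$ has label $y$ and $yg(z)<\tau$, then $yg<t$ on
$\ball_\tau(z)$, so $z$ is a counterexample to $h_y$. Hence if neither query returns a
point, we have the certificate.

Suppose that $z$ is returned for $h_y$. Its label is $-h_y(z)$. If $c(z)=y$, then
$yg\le t$ on all of $\ball_\tau(z)$, which means that $yg(z)\le\tau$. If $c(z)=-y$,
then $yg(z)\ge t$, so $c(z)g(z)<0$.
\end{proof}

Near a split point, two $\tau$-balls touch from opposite sides of the target
hyperplane. Any hyperplane that nearly separates them must be close to the target.

\begin{lemma}
\label{lem:split}
Given a split sample point $x$, one can find a halfspace of robust risk zero with
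$O(n^2\log(2B/\tau))$ halfspace queries at $x$.
\end{lemma}

\begin{proof}
Rescale so that $B=1$, and let $\eta=\tau^2/12$. Call $g=(b,b_0)$ \emph{good} if
\[
\norm b\le1+\eta
\qquad\text{and}\qquad
c(z)g(z)\ge\tau\ \text{ for all }z\in Z(x).
\]

\emph{A good function has risk zero.}
Let $p$ and $q$ be the points of the line $x+\R a$ with $f(p)=\tau$ and $f(q)=-\tau$,
so that $p-q=2\tau a$. By~\eqref{eq:split}, $p$ is a positive point of $Z(x)$, and $q$
is a limit of negative points of $Z(x)$. A good $g$ therefore satisfies
\begin{equation}
\label{eq:pin}
g(p)\ge f(p),\qquad g(q)\le f(q).
\end{equation}
Subtracting gives $a\cdot b\ge1$, whence
\[
\norm{b-a}^2\le\norm b^2-1<3\eta=\tau^2/4 .
\]
By~\eqref{eq:pin} again, $g-f$ vanishes at a point between $p$ and $q$, which lies in
the unit ball. Thus $|g-f|\le2\norm{b-a}<\tau$ throughout the unit ball. A
counterexample $z$ at any test point would lie in this ball and have $|f(z)|\ge\tau$,
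forcing $\sgn g(z)=c(z)$. So there is none.

\emph{Finding a good function.}
Let $K\subset\R^d$ be the ball of radius $r=\eta\tau/4$ about $(1+\eta/2)f$. The
target hyperplane meets the unit ball, so $|a_0|\le1$, and $K$ lies in the ball of
radius $2$ about the origin. Every $g'=(b',b_0')\in K$ satisfies
\[
\norm{b'}<1+\eta
\qquad\text{and}\qquad
c(z)g'(z)\ge(1+\eta/2)\tau-\sqrt2\,r>\tau\ \text{ for all }z\in Z(x).
\]
Run the ellipsoid method from the ball of radius $2$, and let $g=(b,b_0)$ be the
current centre. If $\norm b>1+\eta$, then $K$ lies in $\{g':b\cdot b'\le b\cdot b\}$.
Otherwise apply Lemma~\ref{lem:shift}. Either $g$ is certified good and we stop, or we
obtain $z$ such that $K$ lies in $\{g':c(z)g'(z)\ge c(z)g(z)\}$.

Each unsuccessful round thus confines $K$ to a known half of the current ellipsoid.
We enclose that half in a new ellipsoid whose volume is at most $e^{-1/(2d+2)}$ times
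the old one (Lemma~\ref{lem:ellipsoid}). Since $K$ is never lost, there are at most
$(2d+2)\,d\ln(2/r)=(2d+2)\,d\ln(96/\tau^3)$ unsuccessful rounds, and each round makes
at most two queries.
\end{proof}

\subsection{Samples with No Split Point}
\label{sec:unsplit}

For a finite sample $S$, let $P(S)\subseteq\R^d$ be the polyhedron of all $g$ with
$c(x)g(x)\ge1$ for every $x\in S$. It is nonempty, since it contains a large multiple
of $f+t$ for small $t>0$. The \emph{support vector machine} $g_S=(b,b_0)$ is the point
of $P(S)$ that minimizes $\norm b$ and, subject to this, $|b_0|$. It exists and is
unique, because each of the two steps selects the point of a nonempty polyhedron
nearest to the origin.

\begin{lemma}
\label{lem:unsplit}
Suppose that no point of $S$ is split. If $x$ is not split and $c(x)g_S(x)\ge1$, then
$\sgn g_S$ has no counterexample at $x$.
\end{lemma}

\begin{proof}
We claim that the slope $b$ of $g_S$ satisfies $\mu\norm b<1$. This is clear if
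$\mu\le0$. If $\mu>0$, then by~\eqref{eq:split} each point of $S$ has $f\ge\mu$ or
$f<-\mu$. So $(f+t)/(\mu+t)\in P(S)$ for small $t>0$, and $\norm b\le1/(\mu+t)$.

Now let $y=c(x)$ and $z\in Z(x)$. Since $x$ is not split, $c(z)=y$. The maximum of
$yg_S$ on $\ball_\tau(z)$ is
\[
yg_S(z)+\tau\norm b\ \ge\ 1-(\rho-\tau)\norm b+\tau\norm b\ =\ 1-\mu\norm b\ >\ 0 .
\]
So $\sgn g_S$ agrees with $c$ somewhere on $\ball_\tau(z)$, and $z$ is not a
counterexample.
\end{proof}

\begin{lemma}
\label{lem:helly}
If $S$ is divided into $2d$ blocks, then $g_S=g_T$ for some union $T$ of $d$ blocks.
\end{lemma}

\begin{proof}
Let the blocks be $S_1,\dots,S_{2d}$, and write $g_S=(b,b_0)$. The set
\[
U=\{(b',b_0'):\norm{b'}<\norm b\}\ \cup\ \{(b,b_0'):|b_0'|<|b_0|\}
\]
is convex, and $U\cap P(S_1)\cap\dots\cap P(S_{2d})$ is empty. By Helly's theorem
(Theorem~\ref{thm:helly}), some $d+1$ of these sets have empty intersection. One of
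them is $U$, because all the others contain $g_S$. The remaining $d$ give a union $T$
of blocks such that $P(T)$ contains $g_S$ and misses $U$. Hence $g_T=g_S$.
\end{proof}

\subsection{Sample and Query Complexity Bounds}
\label{sec:bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg} with $m=2dk$, where
$k=\lceil(d\ln4+\ln(1/\delta))/(d\epsilon)\rceil$. The query bound follows from
Lemma~\ref{lem:split}. Divide $S$ into $2d$ consecutive blocks of $k$ points, and for
an affine function $g$ put
\[
F(g)=\{x : x\text{ is split, or }c(x)g(x)<1\}.
\]

Suppose that the output has robust risk greater than $\epsilon$. By
Lemma~\ref{lem:split}, no point of $S$ is split, so $S$ avoids $F(g_S)$. By
Lemma~\ref{lem:unsplit}, $D(F(g_S))>\epsilon$. By Lemma~\ref{lem:helly}, there is
therefore a union $T$ of $d$ blocks such that $D(F(g_T))>\epsilon$ and the other $d$
blocks avoid $F(g_T)$.

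For each fixed choice of $d$ blocks, the other $dk$ points are independent of $g_T$,
so this event has probability at most $(1-\epsilon)^{dk}$. The probability of failure
is thus at most
\[
\binom{2d}{d}(1-\epsilon)^{dk}\le4^de^{-\epsilon dk}\le\delta.\qedhere
\]
\end{proof}

\begin{remark}
On rational data the learner runs in polynomial time. It either solves one convex
quadratic program \citep{ktk}, or makes $O(n^2\log(2B/\tau))$ ellipsoid updates, which
can be rounded in the usual way \citep{gls}. The shift $t$ of Lemma~\ref{lem:shift}
may be rounded up by as much as $r/2$. The certificate then remains valid, and a
returned point has $c(z)g(z)\le\tau+r/2$, while $c(z)g'(z)\ge\tau+(2-\sqrt2)r$ for
$g'\in K$. Unlike the Perceptron, our learner makes use of the values of the given
constants $B$ and $\tau$.
\end{remark}

\section{A VC Bound and a Membership Query Lower Bound}
\label{sec:other}

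This section is not needed for Theorem~\ref{thm:main}. The original route to that
theorem has a by-product of its own: the robust losses of halfspaces have VC dimension
$O(n^3)$ \citep[Corollary~14]{gkkw22}, so that \emph{every} robustly consistent
halfspace generalizes. Quantifier elimination can be avoided here too. The
\emph{unrestricted} robust loss of $h$ is the indicator of the set of $x$ such that
$h$ and $c$ differ somewhere within distance $\rho$ of $x$.

\begin{proposition}
As $c$ and $h$ range over the halfspaces of $\R^n$, the unrestricted robust losses form
a class of VC dimension $O(n^2)$. So do the losses of precision $\tau$.
\end{proposition}

\begin{proof}
Let $c=\sgn f$ and $h=\sgn g$. The unrestricted loss records whether $\ball_\rho(x)$
meets one of the wedges $\{f\ge0,\,g<0\}$ and $\{f<0,\,g\ge0\}$. The loss of precision
$\tau$ has the same form, with radius $\rho-\tau$ and each face moved inwards by
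$\tau$.

Let $W$ be a nonempty wedge. Let $\pi_1,\dots,\pi_4$ be the orthogonal projections
onto $\R^n$, onto each of its two defining hyperplanes, and onto their intersection;
use the identity in place of any that does not exist. The unique point of
$\overline W$ nearest to $x$ is one of the $\pi_i(x)$, according to which constraints
are tight there. Hence $\ball_s(x)$ meets $W$ if and only if, for some $i$,
\[
\big(\pi_i(x)\in\overline W\text{ and }\norm{x-\pi_i(x)}^2<s^2\big)
\quad\text{or}\quad
\big(\pi_i(x)\in W\text{ and }\norm{x-\pi_i(x)}^2\le s^2\big).
\]
So each loss is a fixed Boolean function of $48$ inequalities of degree at most two in
$x$, where false inequalities are used for an empty wedge. Such inequalities are
linear in $N=\binom{n+2}{2}$ monomials. By Sauer's lemma \citep{sauer}, the strict and
weak ones together induce at most $2(ek/N)^N$ patterns on $k\ge N$ points. Shattering
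these points requires $2^k\le(2(ek/N)^N)^{48}$, and so $k=O(N)$.
\end{proof}

\citet[Theorem~25]{gkkw22} also prove that $2^\rho$ examples and $2^{\rho-1}$ local
membership queries do not suffice to learn conjunctions robustly under the uniform
distribution on $\{0,1\}^n$, with the Hamming distance. The singleton argument of
\citet{angluin}, combined with the triangle inequality for the robust risk
\citep{gkkw19}, gives a larger bound directly.

\begin{proposition}
Let $1\le\rho\le n/2$ be an integer, and suppose that a learner uses at most $q$
uniform examples and membership queries in total. For some target conjunction, its
unrestricted robust risk is below $1/4$ with probability at most $(q+1)/4^\rho$.
\end{proposition}

\begin{proof}
For $u\in\{0,1\}^{2\rho}$, let $c_u$ be the conjunction that accepts exactly the
points with prefix $u$. Fix the sample points and the learner's random bits, and
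answer every request for a label negatively. The first $q$ requests involve at most
$q$ prefixes. For all other $u$, this run is the true run with target $c_u$, so these
targets all lead to the same output $h$.

Let $u\ne v$. With probability at least $1/2$, a uniform point is within distance
$\rho$ of a point with prefix $u$, at which $c_u\ne c_v$. So the risks of $h$ against
$c_u$ and $c_v$ sum to at least $1/2$, and $h$ has risk below $1/4$ for at most one
target. The learner thus succeeds on at most $q+1$ of the $4^\rho$ targets. Averaging
over the sample and the random bits completes the proof.
\end{proof}

\section{Conclusion}

The halfspace theorem of \citet{gkkw22} does not require uniform convergence for the
robust loss. A single split point identifies the target to within the adversary's
precision, and a sample without one is handled by the support vector machine. We leave
two questions open.
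\begin{enumerate}
\item Lemma~\ref{lem:split} uses the roundness of the Euclidean ball. Do the same
bounds hold for $\ell_1$ and $\ell_\infty$ perturbations?
\item Can they be attained by a learner that is not told $\tau$?
\end{enumerate}

\appendix

\section{Useful Results}

These are the two classical facts used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[\citealp{helly}]
\label{thm:helly}
If a finite family of at least $d+1$ convex subsets of $\R^d$ has empty intersection,
then some $d+1$ of its members have empty intersection.
\end{theorem}

\begin{lemma}[Ellipsoid Step; see \citealp{gls}]
\label{lem:ellipsoid}
Let $d\ge2$. Each half into which a hyperplane through the centre divides an ellipsoid
$E\subset\R^d$ lies in an explicit ellipsoid of volume at most
$e^{-1/(2d+2)}\operatorname{vol}(E)$.
\end{lemma}

\begin{proof}
After an affine change of coordinates, $E$ is the unit ball and the half is given by
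$u_1\ge0$. On this half,
\[
\Big(\frac{(d+1)u_1-1}{d}\Big)^2+\frac{d^2-1}{d^2}\sum_{i\ge2}u_i^2
=\frac{(d^2-1)\norm u^2+1-2(d+1)u_1(1-u_1)}{d^2}\le1 .
\]
The ellipsoid defined by this inequality has volume
\[
\Big(1-\frac1{d+1}\Big)\Big(1+\frac1{d^2-1}\Big)^{(d-1)/2}\operatorname{vol}(E)
\le e^{-\frac1{d+1}+\frac1{2d+2}}\operatorname{vol}(E).\qedhere
\]
\end{proof}

\end{document}
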